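# Frequent Episodes and Exact Likelihood in Hidden Markov Models: Sharp Noise Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Laxman, Sastry, and Unnikrishnan showed that the most frequent $N$-node episode gives the maximum-likelihood Episode Generating HMM (EGH) whenever the noise parameter $\eta$ is below $M/(M+1)$, where $M$ is the alphabet size. Their result assumes that likelihoods may be compared along most likely state sequences. This paper removes the assumption for long data streams generated by an EGH and locates the noise levels at which the conclusion stops being true. We prove that, if $\eta\le M/(M+N)$, the most frequent episode and the exact maximum-likelihood episode agree up to rotation, except with exponentially small probability. For large $N$, this bound is optimal up to a term exponentially small in $N$, so the assumption is false in part of the range where it was used. For episodes without repeated event types, $\eta\le M/(M+4)$ suffices for every $N$, and the constant 4 can be lowered to $1+N^{-1/6}$ for large $N$. No constant below 1 suffices.

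**Index Terms**—Temporal data mining, frequent episodes, nonoverlapping occurrences, Hidden Markov Models, maximum likelihood, Viterbi approximation.

## 1 Introduction

A long stream of events can be summarized by the patterns that recur in it or by a stochastic model fitted to it. Frequent episodes [1] are a standard summary of the first kind, and Hidden Markov Models (HMMs) are a standard summary of the second. Counting is cheap, while likelihood has a statistical justification. It is therefore useful to know when the two give the same answer.

Laxman, Sastry, and Unnikrishnan [2] associated each episode with an Episode Generating HMM (EGH). They proved that an episode with more nonoverlapping occurrences has a larger likelihood *along its most likely state sequence*. To conclude that the most frequent episode is the maximum-likelihood estimate, they assumed that this quantity and the full likelihood have the same maximizer (their assumption A1). Later work treats mixtures of EGHs [3], models for pairs of episodes [4], and the significance of partial-order episodes [5]. To our knowledge, none of it settles whether A1 holds. The question is a real one, since estimators based on most likely state sequences can be inconsistent in other HMMs [6].

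This paper proves the connection for the full likelihood, without A1, when the data come from an EGH. The relevant parameter is the signal-to-noise ratio
$$z=\frac{M(1-\eta)}{\eta},$$
and the range considered in [2] is $z>1$. We show that, for $z\ge N$, the most frequent episode and the maximum-likelihood episode are both rotations of the generating episode (Theorem 1). For large $N$, there is a generating episode for which counting gives the wrong answer throughout $1\le z\le N-e^{-cN}$ (Theorem 2).

Our second contribution concerns *injective* episodes, in which no event type is repeated. For these, $z\ge4$ suffices for every $N$ (Theorem 3). As $N$ grows, there is a sharp transition at $z=1$ (Theorem 4). Thus the range in [2] is asymptotically the right one for injective episodes, but its threshold on $z$ is too low by a factor of $N$ in general. In all our positive results, the generating episode competes with all $M^N$ episodes of its length.

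Some of our tools have precedents elsewhere. Following the lag of a greedy matching as a walk with drift is a familiar idea for the deletion channel; see [7] and the work cited there. Markov chains are used in [8] to compare periodic words with random words. Recovering a period from a word with a bounded number of edit errors is studied in [9].

Section 2 recalls episodes and EGHs, and Section 3 describes frequency counting as a random walk. Section 4 contains the four theorems and their proofs. Section 5 draws some consequences, and Section 6 concludes.

## 2 Episodes and Their Generating HMMs

The data are a sequence $\mathbf o=(o_1,\dots,o_T)$ over $M\ge2$ event types. An *episode* is a word $\beta=b_0\cdots b_{N-1}$, where $N\ge2$ is fixed. Subscripts of episodes are read modulo $N$. Let $K_\beta$ be the length of the longest prefix of $b_0b_1b_2\cdots$ that is a subsequence of $\mathbf o$. The *frequency* of $\beta$, which is its maximum number of nonoverlapping occurrences, is $f_\beta=\lfloor K_\beta/N\rfloor$.

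The $2N$-state EGH with episode $\alpha=a_0\cdots a_{N-1}$ and noise parameter $\eta$ generates data as follows. At each position, independently, it produces a *source event* with probability $1-\eta$ and a *noise event* otherwise. Successive source events have types $a_0,a_1,a_2,\dots$, and noise events have independent uniform types. We write
$$p=1-\eta,\qquad r=\frac{\eta}{M},\qquad z=\frac pr,\qquad q=\frac{z}{1+z},\qquad \varepsilon=1-q .$$
Let $n_k(\beta)$ be the number of ways in which $b_0\cdots b_{k-1}$ occurs as a subsequence of $\mathbf o$. The full likelihood is
$$P(\mathbf o\mid\beta,\eta)=r^T\sum_{k=0}^{K_\beta}n_k(\beta)z^k. \tag{1}$$
For $z>1$, a most likely state sequence contributes $r^Tz^{K_\beta}$, which is larger for a more frequent episode [2, Theorem 1]. Assumption A1 says that this single contribution and (1) have the same maximizer. Under A1, the most frequent episode maximizes (1) [2, Theorem 2].

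Without some hypothesis on the data, this conclusion is false at every noise level.

**Example 1.** Let $N=2$ and $\mathbf o=(AB)^mC^{2m-2}$, with $m\ge2$. The unique most frequent episode is $AB$. Its sum in (1) is $x_{2m}+x_{2m-1}$, where $x_{-1}=0$, $x_0=1$, and $x_{k+1}=zx_k+x_{k-1}$. This is $O(\lambda^{2m})$ with $\lambda=(z+\sqrt{z^2+4})/2<1+z$. The sum for $CC$ is $(1+z)^{2m-2}$, which is larger when $m$ is large.

From now on, the data are generated by the EGH with episode $\alpha$ and noise parameter $\eta\in(0,1)$. A *rotation* of $\alpha$ is an episode $a_ka_{k+1}\cdots a_{k+N-1}$. Rotations describe the same source started in different phases, and their frequencies differ by at most one. Every other $N$-node episode is called a *rival*.

A *maximum-likelihood episode* is one that maximizes the full likelihood. Our results hold both when the noise parameter is fixed at $\eta$ and when it is fitted over $[0,1]$. An event has *overwhelming probability* if its probability is at least $1-Ce^{-cT}$, where $C,c>0$ do not depend on $T$.

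**Definition 1.** *The episode-EGH connection is **exact** at $(\alpha,\eta)$ if, with overwhelming probability, every most frequent episode and every maximum-likelihood episode is a rotation of $\alpha$. It **fails** if, with overwhelming probability, no most frequent episode is a rotation of a maximum-likelihood episode.*

## 3 Frequency Counting as a Random Walk

A single automaton computes $K_\beta$ [10]. After $j$ advances, it waits for the next event of type $b_j$ and then advances again. Let $i$ be the number of source events read so far. We call the state $(i,j)$ *aligned* if $a_i=b_j$, and we call $d=j-i$ the *lead*.

Independently of the past, the next event is a source event with probability $p$ and a noise event of the awaited type with probability $r$. We call these a *source step* and a *noise step*. No other event changes the state. Thus successive steps are independent, and each is a source step with probability $q$. There are three kinds of transition:

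- A noise step increases $j$.
- A source step from an aligned state is a *match*, and increases both $i$ and $j$.
- Any other source step is a *miss*, and increases only $i$.

**Lemma 1.** *1) For every $\beta$, $K_\beta/T$ converges almost surely to a constant $v(\beta)\ge r$, and lies in any fixed neighborhood of $v(\beta)$ with overwhelming probability. Rotations have the same rate $v$. 2) We have $v(\alpha)>p$. 3) If $\alpha$ is injective and $Z=\sum_{k=0}^{N-1}(N-k)z^k$, then*
$$v(\alpha)=r+p\,\frac{1+z+\dots+z^{N-1}}{Z}=p+\frac{rN}{Z}. \tag{2}$$

**Proof.** The state modulo $N$ is a finite irreducible Markov chain, and $K_\beta$ counts certain of its transitions. Part 1 follows from the ergodic theorem and the standard exponential deviation bound for such chains. Rotating $\beta$ changes only the initial state.

For $\beta=\alpha$, every state with $d\equiv0\pmod N$ is aligned, so $\lfloor d/N\rfloor$ never decreases. It increases during any $N$ consecutive noise steps. Hence $d$ grows linearly, which proves part 2.

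If $\alpha$ is injective, these are the only aligned states, and $d\bmod N$ is a Markov chain. Put $\pi_d=(1+z+\dots+z^{N-1-d})/Z$ for $0\le d<N$. Under $\pi$, the net flow from each residue to the next is $\varepsilon/Z$ per step, so $\pi$ is stationary. Counting noise steps and matches gives the first expression in (2). Counting the growth of $i$ and $d$ gives the second. □

## 4 The Exact Connection between Episodes and EGHs

### 4.1 The Maximum-Likelihood Episode

Consistency of maximum likelihood in HMMs is classical [11], [12]. We give a direct proof of the version we need, which includes identifiability and the boundary values of the noise parameter.

**Lemma 2.** *For every $\alpha$ and $\eta\in(0,1)$, with overwhelming probability, every maximum-likelihood episode is a rotation of $\alpha$.*

**Proof.** Write $P_{\beta,s}$ for the EGH with episode $\beta$ and source probability $s\in[0,1]$. Consider words $w$ of length at most $N+1$, including the empty word. Let $\nu_\beta(w)$ be the fraction of the $N$ phases $i$ for which $b_ib_{i+1}\cdots$ begins with $w$. Define
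$$(I_s\nu)(w)=\sum_{J\subseteq\{1,\dots,|w|\}}s^{|J|}\Big(\frac{1-s}{M}\Big)^{|w|-|J|}\nu(w_J),$$
where $w_J$ is the subword at the positions in $J$. Direct expansion gives $I_sI_t=I_{st}$. For $s>0$, the operator $I_s$ is triangular with nonzero diagonal, and hence invertible.

Fix a rival $\beta$ and suppose that $I_p\nu_\alpha=I_s\nu_\beta$. If $s<p$, then $\nu_\alpha=I_{s/p}\nu_\beta$ is positive on every word. This is impossible, because $\nu_\alpha$ vanishes on words of length $N+1$ whose first and last letters differ. The case $s>p$ is symmetric. If $s=p$, then $\nu_\alpha=\nu_\beta$, and $\beta$ is a rotation. So equality never holds. By compactness, there is $\xi>0$ with $\|I_p\nu_\alpha-I_s\nu_\beta\|_\infty>2\xi$ for all $s$.

Let $\hat\nu(w)$ be the fraction of positions at which $w$ occurs contiguously in the data. We claim that $\|\hat\nu-I_s\nu_\beta\|_\infty\le\xi$ with overwhelming probability under $P_{\beta,s}$, uniformly in $s$. Given the past, the probability that $w$ starts at position $t$ has the form
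$$\big((1-s)/M\big)^{|w|}+s\,g(i_t),\qquad 0\le g\le N+1,$$
where $i_t$ is the current phase of the source. The average of this expression over the $N$ phases is $I_s\nu_\beta(w)$.

Azuma's inequality, applied on each residue class of $t$ modulo $N+1$, shows that $\hat\nu(w)$ is close to the time average of these conditional probabilities. It also shows that $s\,\#\{t:i_t=i\}/T$ is close to $1/T$ times the number of departures from phase $i$. In both cases, any fixed tolerance is met with overwhelming probability, uniformly in $s$. The numbers of departures from different phases differ by at most one, and the claim follows. The same argument applies to $P_{\alpha,p}$.

Therefore the set $\mathcal T=\{\mathbf o:\|\hat\nu-I_p\nu_\alpha\|_\infty\le\xi\}$ has overwhelming probability under $P_{\alpha,p}$, while $P_{\beta,s}(\mathcal T)\le Ce^{-cT}$ for all $s$. The likelihood $P_{\beta,s}(\mathbf o)$ is a nonnegative combination of the functions $s^k(1-s)^{T-k}$, and the $k$th of these is largest at $s=k/T$. Hence $\sup_sP_{\beta,s}(\mathbf o)\le\sum_{k=0}^TP_{\beta,k/T}(\mathbf o)$, and
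$$P_{\alpha,p}\Big(\mathbf o\in\mathcal T,\ \sup_sP_{\beta,s}(\mathbf o)\ge P_{\alpha,p}(\mathbf o)\Big)\le\sum_{k=0}^TP_{\beta,k/T}(\mathcal T)\le(T+1)Ce^{-cT}.$$
A union bound over the rivals completes the proof. □

Lemmas 1 and 2 give the criterion used in the rest of this section. *The connection is exact if $v(\beta)\le p$ for every rival $\beta$. It fails if $v(\beta)>v(\alpha)$ for some $\beta$.*

### 4.2 The Threshold for General Episodes

**Theorem 1.** *For every $N$-node episode $\alpha$, the connection is exact whenever $z\ge N$, that is, whenever $\eta\le M/(M+N)$.*

**Proof.** Let $\beta$ be a rival. For each $d\in\mathbb Z$, the set of integers $i$ with $a_i\ne b_{i+d}$ is nonempty and has period $N$. We can therefore choose an element $m_d$ of each of these sets so that
$$0\le m_{d+1}-m_d\le N-1\qquad\text{for all }d.$$
Consider the potential $\psi=\lceil(i-m_d)/N\rceil$. A noise step does not increase $\psi$. A match could increase it only if $i\equiv m_d\pmod N$, but such a state is not aligned. A miss increases $i-m_d$ by $1+m_d-m_{d-1}\le N$, so it increases $\psi$ by at most one.

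Suppose there have been $R$ noise steps and $U$ misses, so that $d=R-U$. Then
$$U\ge\frac{i-(m_d-m_0)}{N}-1\ge\frac{i-(N-1)\max(d,0)}{N}-1.$$
Substituting $U=R-d$ gives
$$d\le NR-i+N\quad\text{if }d\ge0,\qquad\quad d\le R-\frac iN+1\quad\text{if }d<0. \tag{3}$$
Now $R/T\to r$ and $i/T\to p\ge Nr$. Hence $\limsup d/T\le0$, which means that $v(\beta)\le p$. □

The next theorem shows that the threshold $N$ can be lowered by at most an exponentially small amount.

**Theorem 2.** *There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$ and $\alpha=A^{N-1}B$, the connection fails whenever $1\le z\le N-e^{-cN}$.*

**Proof.** The automaton for $\beta=A^N$ misses exactly the source events of type $B$. Its long-run number of advances per step is
$$1-\frac qN=q+\frac{\varepsilon(N-z)}{N}. \tag{4}$$
We show that the automaton for $\alpha$ is slower. Let $C_1$ be a large absolute constant.

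*Case 1: $1\le z\le N/C_1$.* Divide the run into cycles of $N$ advances. Suppose that, at the start of a cycle, the source has $\ell$ events of type $A$ left before its next $B$. Let $H\sim\mathrm{Bin}(N-1,q)$ be the number of source steps among the next $N-1$ steps.

Any $N$ consecutive steps include at most one source event of type $B$. So the automaton begins waiting for $B$ after $N-1$ or $N$ steps, with lead congruent to $\ell-H$ or $\ell-H-1$. The variance of $H$ is at least $(N-1)/(4z)\ge C_1/8$. For large $C_1$, each value of $H$ therefore has probability at most $1/30$. With probability at least $9/10$, the lead is then congruent to neither 0 nor 1, and the next two source events both have type $A$.

It follows that the long-run mean number $\mu$ of misses per cycle satisfies
$$\mu\ge0.9(q+q^2)\ge1.35\,q>\frac{qN}{N-q}\qquad(N\ge4).$$
The number of advances per step is $N/(N+\mu)$, which is less than $1-q/N$.

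*Case 2: $N/C_1<z\le N-e^{-cN}$.* Call a step a *lap* if it increases $\lfloor d/N\rfloor$. The number of advances per step is $q+N\rho$, where $\rho$ is the long-run fraction of steps that are laps.

During any $2N$ consecutive source steps, the automaton reaches $B$ and waits there for the source, so a state with $d\equiv0$ is visited. A given block of $2N$ steps consists only of source steps with probability $q^{2N}\ge e^{-2C_1}$. Put $k=\lfloor N/(4C_1)\rfloor$ and consider the $k$ blocks preceding a lap. Either none of them consists only of source steps, or together they contain at least $N-1$ noise steps. The number of noise steps in $k$ given blocks is binomial with mean at most $N/2$. A Chernoff bound now gives
$$\rho\le(1-e^{-2C_1})^k+P\big(\mathrm{Bin}(2Nk,\varepsilon)\ge N-1\big)\le e^{-2cN}$$
for some $c>0$ and all large $N$. On the other hand, (4) is at least $q+e^{-cN}/(N(N+1))$, which exceeds $q+N\rho$ for large $N$. □

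**Remark 1.** For $z>1$, an episode that maximizes the likelihood along most likely state sequences is a most frequent episode. Theorem 2 therefore shows that A1 can be false with overwhelming probability, even on data generated by an EGH.

### 4.3 Injective Episodes

Let $\alpha$ be injective and let $\beta$ be a rival. *Round $n$* is the period during which the automaton waits for $b_n$. Let $Y_n=i-n$ at the start of this round; we call $Y_n$ the *level*. Define the set of *barriers* in round $n$ by
$$\mathcal B_n=\{y\in\mathbb Z:a_{n+y}=b_n\}.$$
By injectivity, $\mathcal B_n$ is either empty or a single residue class modulo $N$. Also $\mathcal B_{n+N}=\mathcal B_n$. Since $\beta$ is a rival, the same nonempty class cannot occur in $N$ consecutive rounds.

A round ends at its first noise step or match. Hence the levels have the law of the recursion
$$Y_{n+1}=\min\big(Y_n+G_n-1,\ \min\{y\in\mathcal B_n:y\ge Y_n\}\big), \tag{5}$$
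where $\min\emptyset=\infty$ and the $G_n$ are independent with $P(G_n\ge k)=q^k$ for $k\ge0$. Note that $EG_n=z$ and that the level falls by at most one per round. By Lemma 1, $Y_n/n\to p/v(\beta)-1$. To prove exactness, we must show that
$$\lim Y_n/n\ge0. \tag{6}$$
The right side of (5) is nondecreasing in $Y_n$ and in $G_n$. So, if (6) holds for one value of $z$, it holds for all larger values.

Suppose that $z>1$ and $Y_n=y\in\mathcal B_n$. Let $n'$ be the first later round with $\mathcal B_{n'}\ne\mathcal B_n$. We call rounds $n,\dots,n'-1$ a *hold*. It lasts fewer than $N$ rounds, so $y$ is the only barrier met during it. Thus $W=y-Y$ starts at zero and follows Lindley's recursion $W\mapsto\max(W+1-G,0)$ [13]. Its final value is distributed as the maximum of finitely many partial sums of the variables $1-G$, including the empty sum. Since $Ez^{1-G}=1$, the maximal inequality gives $P(W\ge m)\le z^{-m}$. Therefore
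$$P(Y_{n'}=y)\ge1-\frac1z,\qquad E(Y_{n'}-y)\ge-\frac1{z-1}. \tag{7}$$

**Theorem 3.** *For every injective episode $\alpha$, the connection is exact whenever $z\ge4$, that is, whenever $\eta\le M/(M+4)$.*

**Proof.** It suffices to prove (6) for $z=4$. Divide the rounds into segments as follows. If the current level is a barrier, the next segment is a hold. Otherwise it is a single round.

A segment of the second kind increases the level by at least $\min(G-1,1)$, which has mean $q+q^2-1=11/25$. By (7), a hold changes the level by at least $-1/3$ in expectation.

A hold starting at $y$ ends in $[y-N+1,y]$. It is followed by another hold only if it ends in the new barrier class, which has at most one point in that interval. This point is not a barrier during the hold. So, given the level before the last round of the hold, at most one value of $G$ leads to it. Another hold therefore follows with probability at most $\varepsilon=1/5$.

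Let $V_k$ be the level at the start of segment $k$, reduced by $5/12$ if that segment is a hold. For the two kinds of segment, its conditional expected increment is at least
$$\frac{11}{25}-\frac5{12}>0\qquad\text{and}\qquad-\frac13+\frac45\cdot\frac5{12}=0,$$
respectively. The increments have bounded second moments, so the strong law for martingales gives $\liminf V_k/k\ge0$. Segments have between 1 and $N$ rounds, and (6) follows. □

### 4.4 The Sharp Threshold for Injective Episodes

**Theorem 4.** *1) There is an absolute constant $N_1$ such that, for every injective episode with $N\ge N_1$ nodes, the connection is exact whenever $z\ge1+N^{-1/6}$. 2) For every $z\in(0,1)$, there is $N_2(z)$ such that the connection fails for every injective episode with $N\ge N_2(z)$ nodes.*

For part 1, we compare the probability that the level falls a long way with the probability that it rises a long way. Both can be very small. In the next two lemmas, $\beta$ is any rival, $N$ exceeds a suitable absolute constant, and
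$$\delta=N^{-1/6},\qquad z=1+\delta,\qquad S=N^{3/5}.$$

**Lemma 3.** *Let $L=\lfloor\delta N/2\rfloor$. There is a residue class of levels $y_0$ modulo $N$ with the following property. Started at $y_0$ in any round, the level reaches $y_0-L$ before exceeding $y_0$ with probability at most $\exp(-N^{2/3}/20)$.*

**Proof.** Let $I=(y_0-L,y_0]$. Each $\mathcal B_n$ meets $I$ for at most $L$ of the $N$ residues $y_0$. By averaging, we can choose $y_0$ so that at most $L$ rounds per period have a barrier in $I$.

Put $u=1+\delta/2$ and follow $u^{y_0-Y}$ until the level leaves $I$, replacing this quantity by zero on an upward exit. A round with no barrier in $I$ multiplies its expectation by at most
$$Eu^{1-G}=\frac{u^2}{u^2+\delta^2/4}\le e^{-\delta^2/5}.$$
Any other round multiplies it by at most $q+\varepsilon u\le e^{\delta/4}$. The product of these bounds over any $t$ consecutive rounds is at most
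$$\exp\big(-\delta^2t/5+0.3\,\delta L(t/N+1)\big)\le e^{0.3\delta L}.$$
Dividing by the running product gives a nonnegative supermartingale. By optional stopping, a downward exit has probability at most $u^{-L}e^{0.3\delta L}\le e^{-0.15\delta L}\le e^{-\delta^2N/20}$. □

**Lemma 4.** *Started at any level in any round, the level rises by at least $4N$ within $N^4$ rounds with probability at least $e^{-7S}$.*

**Proof.** Call round $n$ a *break* if $\mathcal B_n$ is empty or differs from $\mathcal B_{n-1}$. Let $D\ge1$ be the number of breaks per period.

*Case 1: $\delta SD<5N$, that is, $D<5N^{17/30}$.* Call a level *marked* if it is a barrier in some round. At most $D$ residue classes are marked, so at most $4D$ marked levels have to be passed.

From a marked level $y$, wait for the first round in which $y$ is not a barrier. By (7), the level at the start of that round is $y$ with probability at least $1-1/z$. It then exceeds $y$ if $G\ge2$. This stage succeeds with probability at least $(1-1/z)q^2\ge\delta/8$.

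From an unmarked level $y$, let $y'$ be the next marked level above $y$ or the target level, whichever is lower. The walk with increments $G-1$ never falls below $y$ with probability at least $1-1/z$. By Chebyshev's inequality, it reaches $[y',\infty)$ within $N^2$ rounds except with probability $O(\delta^{-2}N^{-2})$. When both events occur, $Y$ follows this walk until they enter $[y',\infty)$ together.

So at most $8D+1$ stages are needed, and each succeeds within $N^2$ rounds with probability at least $\delta/10$. Since $D\log N=o(S)$, we have $(\delta/10)^{8D+1}\ge e^{-S}$, as required.

*Case 2: $\delta SD\ge5N$.* Put $\theta=S/N$, so that $Ee^{\theta G}\le2$. We first show that the exponential moment of the level grows. Start from $Y_0=0$ and define
$$F_n(y)=E\,e^{-S\lceil(y-Y_n)/N\rceil}=(1-e^{-S})\sum_{m\in\mathbb Z}e^{-mS}P(Y_n\ge y-mN).$$
This function is finite, positive, and nonincreasing, and $F_n(y+N)=e^{-S}F_n(y)$. It satisfies
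$$F_{n+1}(y)\ge F_n(y+1),\qquad F_{n+1}(y)\ge qF_n(y), \tag{8}$$
$$F_{n+1}(y)=\varepsilon F_n(y+1)+qF_{n+1}(y-1)\qquad\text{if }y-1\notin\mathcal B_n. \tag{9}$$
By linearity and periodicity, it is enough to check these for the tails $P(Y_n\ge y)$. For (8), the level falls by at most one, and it does not fall when $G_n\ge1$. For (9), given $Y_n\le y$ and $Y_{n+1}\ge y-1$, the memoryless property gives $Y_{n+1}\ge y$ with probability $q$.

Define the nonnegative $N$-periodic functions
$$s_n(y)=\log\frac{F_n(y-1)}{F_n(y)},\qquad h_n(y)=\log\frac{F_{n+1}(y)}{F_n(y+1)}.$$
Below, sums over $y$ run from 1 to $N$. With $\Phi_n=\sum_y\log F_n(y)$, we have
$$\sum_ys_n(y)=S,\qquad\sum_yh_n(y)=\Phi_{n+1}-\Phi_n+S. \tag{10}$$
If $\mathcal B_n$ is nonempty, choose $c_n\in\mathcal B_n$ and put $\kappa_n=s_{n+1}(c_n+1)$. Otherwise put $\kappa_n=0$. Thus $\kappa_n\in[0,S]$ measures the drop that the barrier leaves in the tail.

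Let $g_n(y)=zs_{n+1}(y)$ if $y-1\notin\mathcal B_n$, and let $g_n(y)=0$ otherwise. Concavity of the logarithm in (9) gives $h_n\ge g_n$. Where (9) applies, it also gives $s_{n+1}(y)\le\log(1/q)\le1/z$. Hence $g_n\le1$, and by definition $\sum_yg_n(y)=z(S-\kappa_n)$.

The second inequality in (8), used at $y+1$ and at $y$, gives
$$h_n(y)\ge s_{n+1}(y+1)-1,\qquad h_n(y)\ge s_n(y+1)-1.$$
So, whenever the points in question are defined, $h_n-g_n$ is at least $\kappa_n-2$ at $c_n$ and, for $n\ge1$, at least $\kappa_{n-1}-2$ at $c_{n-1}$. At a break, these points have different residues. Substituting in (10), we obtain
$$\Phi_{n+1}-\Phi_n\ge\delta(S-\kappa_n)+\kappa_{n-1}\mathbf 1\{n\ge1\text{ is a break}\}-4. \tag{11}$$

Sum (11) over $0\le n<N^2$. For each break $n\ge1$, combine its term $\kappa_{n-1}$ with the term $\delta(S-\kappa_{n-1})$ from the preceding round. Together they contribute at least $\delta S$. Since $\Phi_0=-NS$,
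$$\Phi_{N^2}\ge-NS+\delta S(ND-1)-4N^2\ge N(N-2S).$$
For $y\ge0$, we have $F_n(y)\le Ee^{\theta Y_n}$. Therefore
$$Ee^{\theta Y_{N^2}}\ge e^{N-2S}>2e^{6S}. \tag{12}$$

It remains to convert (12) into a probability bound. Modulo $N$, there are finitely many starting pairs $(n,y)$ of a round and a level. Let $\omega$ be the maximum, over these pairs, of the probability of rising by at least $6N$ within $N^2$ rounds. Let $Q<\infty$ be the maximum of $E[e^{\theta(Y_{n+t}-y)}\mid Y_n=y]$ over these pairs and over $t\le N^2$.

At the first rise by $6N$, the overshoot is stochastically at most $G$, by the memoryless property. The strong Markov property gives
$$Q\le e^{6S}+2\omega e^{6S}Q.$$
If $\omega\le e^{-6S}/4$, then $Q\le2e^{6S}$, contrary to (12). So some pair $(n^*,y^*)$ has a rise probability greater than $e^{-6S}/4$.

From an arbitrary pair $(n,y)$, wait fewer than $N$ rounds for a round congruent to $n^*$. The level is then at least $y-N$. It is therefore at least some level $y''\equiv y^*\pmod N$ with $y''\ge y-2N$. By the monotonicity of (5), the level then reaches at least $y''+6N\ge y+4N$ within $N^2$ rounds with probability at least $e^{-6S}/4\ge e^{-7S}$. □

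**Proof of Theorem 4.** *Part 1.* It suffices to prove (6) for $z=1+\delta$. Start at any level $y$ in any round, and let $\tau$ be the number of rounds until the level leaves $(y-2N,y+2N)$. Lemma 4 gives $E\tau\le N^4e^{7S}$.

Choose $y_0\in(y-N,y]$ as in Lemma 3. On a downward exit, some visit to $y_0$ before time $\tau$ is followed by a descent to $y_0-L$ that never exceeds $y_0$. Summing over the possible times of this visit gives
$$P(\text{downward exit})\le E\tau\cdot e^{-N^{2/3}/20}\le N^4\exp\big(7N^{3/5}-N^{2/3}/20\big)<\tfrac12$$
for large $N$. A downward exit loses exactly $2N$, and an upward exit gains at least $2N$. Observed at successive exits, the level therefore dominates a symmetric random walk. It cannot tend to $-\infty$, so (6) holds.

*Part 2.* For $0\le j<N$, put $b_j=a_{-j}$ if $j$ is even and $b_j=a_{2-j}$ if $j$ is odd. If $N$ is odd, replace $b_{N-1}$ by $a_2$. Thus
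$$\beta=a_0a_1\ a_{N-2}a_{N-1}\ a_{N-4}a_{N-3}\cdots$$
is a permutation of $\alpha$. Reduce $j$ modulo $N$ and let $\sigma=(i+j)\bmod N$. Apart from the replaced entry, a state is aligned exactly when $\sigma=0$ with $j$ even, or $\sigma=2$ with $j$ odd. The replaced entry is aligned when $\sigma=1$. A match increases $\sigma$ by two, and every other step increases it by one.

In each circuit of $\sigma$, there are therefore $N-4$ steps without a match, leading from $\sigma=4$ to $\sigma=0$. During these steps, $j$ increases by a $\mathrm{Bin}(N-4,\varepsilon)$ variable. Let $N\to\infty$ with $z$ fixed. By the local limit theorem, on arrival at $\sigma=0$ the residue $j$ is even with probability $1/2+o(1)$ and exceeds $N-5$ with probability $o(1)$, uniformly in the past.

For $j\le N-5$, the expected number of matches before $\sigma$ returns to 4 is $q(1+q)+\varepsilon q^2$ if $j$ is even, and $q(q^2+\varepsilon^2)$ if $j$ is odd. The average of these two numbers is $q(1+q^2/2)$. A circuit has $N-O(1)$ steps, so
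$$v(\beta)=r+\frac pN\Big(1+\frac{q^2}2+o(1)\Big).$$
For fixed $z<1$, (2) gives $v(\alpha)=r+\frac pN(1+o(1))$. Hence $v(\beta)>v(\alpha)$ for large $N$. □

**Remark 2.** The rival in part 2 is injective, so searching only among injective episodes does not prevent the failure. We have not optimized the exponent $1/6$, and the constant $N_1$ from this proof is very large. For short episodes, the relevant bounds are those of Theorems 1 and 3.

## 5 Consequences of the Exact Connection

### 5.1 Learning an EGH by Counting

Where the connection is exact, one can find a most frequent episode and then maximize the full likelihood over its $N$ rotations. With overwhelming probability, this gives a global maximizer over all $M^N$ episodes. For example, with $M=20$, this procedure is valid for every injective generating episode at noise levels up to $\eta=5/6$.

With some margin in $z$, the required data length is explicit. Suppose that $z\ge2N$, and let $\beta$ be a rival. If $R-i/N<-(N+1)$ at the end of the data, then (3) gives $K_\beta<i-N\le K_\alpha-N$, and so $f_\beta<f_\alpha$. Moreover,
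$$Ee^{(R-i/N)/2}=\big[1+r(e^{1/2}-1)-p(1-e^{-1/(2N)})\big]^T\le e^{-pT/(9N)}.$$
By Markov's inequality, the probability that some rival is at least as frequent as $\alpha$ is at most
$$M^N\exp\Big(\frac{N+1}2-\frac{pT}{9N}\Big).$$
Thus counting recovers $\alpha$ up to rotation from $O(N^2\log M/p)$ events.

### 5.2 The Estimated Noise Parameter

In [2], the noise parameter is estimated by $1-K_\alpha/T$. By Lemma 1, the limit of this estimate is always strictly below $\eta$. For injective episodes, (2) gives the limit exactly:
$$1-\frac{K_\alpha}{T}\longrightarrow\eta\Big(1-\frac{N}{MZ}\Big).$$
The relative bias is at most $N/(Mz^{N-1})$. This is consistent with the high accuracy reported in the simulations of [2].

### 5.3 Noise above the Threshold

The failures in Theorems 2 and 4 belong to the nonoverlapping count. By Lemma 2, the data determine $\alpha$ up to rotation for every $\eta<1$. For injective episodes, a different count is enough. The contiguous pair $xy$ has limiting relative frequency
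$$r^2+rp\big(\nu_\alpha(x)+\nu_\alpha(y)\big)+p^2\nu_\alpha(xy),$$
which is largest exactly for the $N$ pairs $a_ia_{i+1}$.

## 6 Conclusions

We have replaced assumption A1 of [2] by explicit conditions on the noise. On long data streams from an EGH, the most frequent episode is, up to rotation, the exact maximum-likelihood episode when $z\ge N$. If the generating episode is injective, $z\ge4$ is enough. As $N$ grows, the optimal threshold is $N-o(1)$ for general episodes and tends to 1 for injective episodes. Example 1 shows that no condition on the noise alone gives the same conclusion for arbitrary data.

Several questions remain open. We do not know the least constant that can replace 4 in Theorem 3, or the width of the transition near $z=1$. The corresponding thresholds for interleaved episodes [4] and for nonuniform noise are also unknown.
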